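\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.2cm]{geometry}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{remarks}[remark]{Remarks}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{\textit{Proof of #1}}\par\nopagebreak\smallskip}
\newcommand{\eop}{\hfill$\square$\par}

\begin{document}

\title{GARCH-extended models with an unobserved exogenous variable: root-$n$ estimation in the Gaussian leverage model and its limits}
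\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the coefficients of a GARCH-extended (GARCHX) model can be recovered when the exogenous variable is not observed and its law is unknown. For the GJR-GARCHX(1,1) model with Gaussian innovations, independent of that variable, we find bounded moment conditions which hold exactly for every exogenous path. If the leverage coefficient $\gamma$ is not zero, they give a root-$n$ consistent estimator, which is asymptotically normal at interior parameters. This holds for every stationary exogenous process, without moment or mixing conditions. It also holds uniformly over the paths in which the exogenous term rises by more than a fixed factor on at most a fixed fraction, below one third, of the dates. Over this class the minimax rate for the ARCH and GARCH coefficients is $1/(|\gamma|\sqrt n)$ as long as $|\gamma|\sqrt n$ exceeds a power of $\log n$, and it is logarithmic for $\gamma=0$. For an unknown innovation law we give closed-form root-$n$ estimators under asymmetry, stationarity and moment conditions.
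\end{abstract}

\section{Introduction/Motivation}

Volatility can cluster because large returns feed back into it, or because it follows an outside flow of information which is itself clustered. The second explanation goes back to \cite{Clark}. \cite{Diebold} pointed out that a moving intercept can pass for GARCH persistence, and \cite{LL} found that GARCH effects largely disappear when trading volume is added to the volatility equation. \cite{MS}, \cite{Hillebrand} and \cite{HP} proved that neglected breaks or covariates make the usual statistics indicate spurious persistence. GARCHX models contain both mechanisms. \cite{NKE} study a general family of them, with a stationary ergodic exogenous process $\{x_t\}_t$ which is independent of the innovations and enters through a function $u$. Their estimation theory, like that of \cite{HK} and \cite{FT}, needs $x_t$ to be observed and $u$ to be known up to its coefficients. But volume and announcements are only proxies for the flow of information. We therefore ask what can be learned about the feedback from the returns alone.

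The available answers rely on smoothness in time. \cite{Truquet} estimates ARCH coefficients at the rate $\sqrt n$ when the intercept is a Lipschitz function of $t/n$, and \cite{JLZ} treat GARCH models with a smooth multiplicative trend. A stationary covariate is not of this kind. It brings one new unknown with each observation, so we face the incidental parameter problem of \cite{NS} with no replication. The orthogonalization method of \cite{BJW} does not help either, since it needs consistent estimates of these unknowns.

We solve the problem for the Gaussian model of \cite{GJR}, with ARCH, GARCH and leverage coefficients $\alpha$, $\beta$ and $\gamma$. The sign of a return is a coin toss which the exogenous variable does not influence, and under leverage this toss moves the later volatilities. We turn this into bounded functions of three consecutive returns which have mean zero whatever the exogenous path is. For $\gamma\neq0$ the resulting estimator is root-$n$ consistent, and asymptotically normal at interior parameters. Apart from independence of the innovations, we only need that the exogenous term does not jump upwards by a large factor too often (definition \ref{def:class}). Every stationary covariate qualifies. On this class of paths we also show that leverage is necessary. The error for $(\alpha,\beta)$ is of order $1/(|\gamma|\sqrt n)$, and no estimator does better unless this quantity is larger than a negative power of $\log n$. For $\gamma=0$ the coefficients can still be estimated, but only at a logarithmic rate. Finally, under stationarity and moment conditions we drop the Gaussian assumption.

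Several ingredients have predecessors. Moment conditions which are free of incidental parameters are the subject of the functional differencing of \cite{Bonhomme}. Removing a known Gaussian variance by an exponential factor is a standard device in measurement error models \citep{Stefanski}. The closest use of asymmetry is by \cite{Prono11,Prono16}, who takes past returns as instruments in ARCH and GARCH models with skewed innovations and a constant intercept.

Section 2 fixes the model and section 3 gives the moment conditions. The estimator is analysed in section 4 and the lower bound is stated in section 5. Section 6 deals with unknown innovation laws. Examples and confidence regions follow in sections 7 and 8, and open questions in section 9. The appendix contains the proofs.

\section{Model}

We use the following part of the family of \cite{NKE}:
\begin{equation}
R_t=\sigma_t\varepsilon_t,\qquad \sigma_t^{\delta}=\omega+u(x_{t-1})+c(\varepsilon_{t-1})\sigma_{t-1}^{\delta},
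\label{eq:family}
\end{equation}
where $\omega,\delta>0$ and the functions $u$ and $c$ are non-negative. Except in section 6 we take the GJR specification
\begin{equation}
\delta=2,\qquad c(z)=\beta+(\alpha+\gamma\sgn z)z^2 .
\label{eq:gjr}
\end{equation}
The standard GARCH(1,1) model is the case $\gamma=0$. Only $R_1,\dots,R_n$ are observed. We collect everything exogenous in $w_1=\sigma_1^2$ and $w_t=\omega+u(x_{t-1})$ for $t\ge2$. With $s_t=\sgn R_t$ the volatility equation becomes
\begin{equation}
\sigma_1^2=w_1,\qquad \sigma_t^2=w_t+(\alpha+\gamma s_{t-1})R_{t-1}^2+\beta\sigma_{t-1}^2 .
\label{eq:model}
\end{equation}
We write $\theta=(\alpha,\beta,\gamma)$ and fix $\Theta=[\underline{\theta},1]^2\times[-1,1]$ with an arbitrary $\underline{\theta}\in(0,1)$.

\begin{assumptions}\label{ass:main}\mbox{}
\begin{enumerate}
\item The innovations $\{\varepsilon_t\}_{t\ge1}$ are i.i.d.\ $\mathcal N(0,1)$.
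\item The sequence $w=\{w_t\}_{t\ge1}$ is positive and independent of $\{\varepsilon_t\}_{t\ge1}$.
\item The true value $\theta_0=(\alpha_0,\beta_0,\gamma_0)$ lies in $\Theta_0=\{\theta\in\Theta:|\gamma|\le\alpha\}$.
\end{enumerate}
\end{assumptions}

By the second assumption we can condition on $w$ and treat it as deterministic. We denote the resulting law by $P_{\theta_0,w}$ and set $\F_t=\sigma(\varepsilon_1,\dots,\varepsilon_t)$. Rates of convergence need some restriction on $w$, because a sequence which explodes at every step hides the feedback.

\begin{definition}\label{def:class}
For $B>1$ and $0<\pi<1/3$, the class $\W_n=\W_n(B,\pi)$ consists of all $w\in(0,\infty)^n$ such that $w_t>Bw_{t-1}$ for at most $\pi n$ values of $t$.
\end{definition}

\begin{remarks}\label{rem:class}\mbox{}
\begin{itemize}
\item The definition restricts neither the level of $w$, nor its downward moves, nor the size of the exceptional jumps. We also do not require $\alpha_0+\beta_0<1$.
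\item Our estimators do not depend on $B$ and $\pi$. Hence their rates in probability and their studentized limit laws carry over to every random $w$ with
\begin{equation}
\lim_{B\to\infty}\sup_{t\ge2}P(w_t>Bw_{t-1})=0 .
\label{eq:tight}
\end{equation}
Indeed, the Markov inequality gives $P(w\notin\W_n(B,\pi))\le\pi^{-1}\sup_tP(w_t>Bw_{t-1})$.
\end{itemize}
\end{remarks}

\section{Exact Moment Conditions}

Put $U_t=R_{t+1}/|R_t|$ and $V_t=R_{t+2}/|R_t|$. For $\theta\in\Theta$ and $\tau\in[2,3]$ we define
\begin{eqnarray*}
\psi_t^0(\theta)&=&s_t\,e^{\gamma s_t/2}\cos U_t ,\\
\psi_t^\tau(\theta)&=&\frac{s_t\cos(V_t/4)}{\sqrt{\tau-\gamma s_t}}\,
\exp\left\{\frac{\beta\gamma s_t+(\alpha+\gamma s_{t+1})U_t^2}{32}-\frac{U_t^2}{2(\tau-\gamma s_t)}\right\}.
\end{eqnarray*}
We regard $\psi_t(\theta)=(\psi_t^0(\theta),\ \tau\mapsto\psi_t^\tau(\theta))$ as an element of the Hilbert space $\HH=\R\times L^2[2,3]$.

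\begin{proposition}\label{prop:moment}
We have $\|\psi_t(\theta)\|\le2$ on $\Theta$, and every derivative of $\psi_t$ in $\theta$ is bounded by a constant. Under assumptions \ref{ass:main}, for every positive sequence $w$,
\[
E_{\theta_0,w}\left[\psi_t(\theta_0)\mid\F_{t-1}\right]=0 .
\]
\end{proposition}

The function $\psi^\tau_t$ compares the two outcomes of the coin toss $s_t$. In expectation, the cosine turns the additive terms in the variance of $V_t$ into factors. The first term in the exponent cancels the factors which depend on the toss. What remains is a Gaussian kernel in $U_t$, whose variance $\tau-\gamma s_t$ offsets the effect of the toss on the variance of $U_t$. The same kernel keeps the whole expression bounded. The numerical constants are chosen only for this last purpose.

To make this precise, let $\G_t=\F_{t-1}\vee\sigma(|\varepsilon_t|)$ and
\begin{equation}
X_t=\left(\frac{w_{t+1}}{\sigma_t^2},\frac{w_{t+2}}{\sigma_t^2}\right),\qquad
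a=\alpha_0+\frac{\beta_0+X_{t,1}}{\varepsilon_t^2},\qquad
b=\beta_0a+\frac{X_{t,2}}{\varepsilon_t^2}.
\label{eq:ab}
\end{equation}

\begin{lemma}\label{lem:formula}
Under assumptions \ref{ass:main},
\begin{equation}
E[\psi_t^0(\theta)\mid\G_t]=e^{-a/2}\sinh\frac{\gamma-\gamma_0}{2}.
\label{eq:mean0}
\end{equation}
If $\gamma=\gamma_0$, and we set $\kappa=(\alpha-\alpha_0)/16$ and $\nu=(\beta-\beta_0)/32$, then
\begin{equation}
E[\psi_t^\tau(\theta)\mid\G_t]=e^{-b/32}\,\frac{\Phi(\gamma_0)-\Phi(-\gamma_0)}{2},
\label{eq:meantau}
\end{equation}
where $\Phi(z)=e^{\nu z}D(z)^{-1/2}$ and $D(z)=\tau+a-\kappa(\tau-z)(a+z)$.
\end{lemma}

\section{Asymptotic Theory}

\subsection{The estimator}

We cut the sample into $N=\lfloor n/3\rfloor$ triples, which start at the dates $\T=\{1,4,\dots,3N-2\}$. Our estimator is any measurable minimizer
\[
\hat\theta_n\in\operatorname*{arg\,min}_{\theta\in\Theta}\|\bar\psi_n(\theta)\|,\qquad
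\bar\psi_n(\theta)=\frac1N\sum_{t\in\T}\psi_t(\theta).
\]
The law of $(s_t,U_t,V_t)$ given $\F_{t-1}$ depends on the past and on $w$ only through $X_t$, see \eqref{eq:laws} below. So we can write $E[\psi_t(\theta)\mid\F_{t-1}]=m(\theta,X_t)$. After integrating out $V_t$, the $\tau$-component of $m$ is the expectation of $e^{-b/32}$ times a bounded function. Together with \eqref{eq:mean0} this shows that $m$ and its derivatives in $\theta$ extend continuously to the compact set $\Theta\times[0,\infty]^2$. We set
\[
M(\theta,Q)=\int m(\theta,X)\,Q(dX)
\]
and denote by $Q_n$ the empirical law of $\{X_t\}_{t\in\T}$.

Each exceptional date in definition \ref{def:class} affects at most one triple, and $\sigma_t^2\ge w_t$. Hence, for $n$ larger than some $n_0(\pi)$ and $w\in\W_n$, the measure $Q_n$ always belongs to the weakly compact set
\[
\mathcal Q=\left\{\text{probability measures } Q \text{ on }[0,\infty]^2:\ Q([0,B]\times[0,B^2])\ge(1-3\pi)/2\right\}.
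\]

\subsection{Consistency and rate of convergence}

We measure the error by
\[
d(\theta,\theta_0)=|\gamma-\gamma_0|+|\gamma_0|\,\big(|\alpha-\alpha_0|+|\beta-\beta_0|\big).
\]

\begin{proposition}\label{prop:rate}
Under assumptions \ref{ass:main} there is a constant $C$, depending only on $(\underline\theta,B,\pi)$, such that for all $n\ge n_0(\pi)$ and $z>0$
\[
\sup_{\theta_0\in\Theta_0}\ \sup_{w\in\W_n}P_{\theta_0,w}\left(d(\hat\theta_n,\theta_0)\ge\frac{Cz}{\sqrt n}\right)\le2e^{-z^2}.
\]
\end{proposition}

Thus $\gamma_0$ is estimated with an error of order $1/\sqrt n$, and $\alpha_0$ and $\beta_0$ with an error of order $1/(|\gamma_0|\sqrt n)$. The proof rests on two lemmas. The first shows that the moment conditions identify the parameter globally, whatever $Q\in\mathcal Q$ the exogenous variable produces. The second controls the sampling error.

\begin{lemma}\label{lem:ident}
There is a constant $C$ such that $d(\theta,\theta_0)\le C\|M(\theta,Q)\|$ for all $\theta\in\Theta$, $\theta_0\in\Theta_0$ and $Q\in\mathcal Q$.
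\end{lemma}

\begin{lemma}\label{lem:dev}
Let $Y_n$ be the norm of $\bar\psi_n-M(\cdot,Q_n)$ in $C^1(\Theta;\HH)$. There is a constant $C$ such that $P_{\theta_0,w}(Y_n\ge Cz/\sqrt N)\le2e^{-z^2}$ for all $\theta_0\in\Theta_0$, all positive $w$ and all $z>0$.
\end{lemma}

\subsection{Asymptotic normality}

Let $\hat J:\R^3\to\HH$ be the derivative of $\bar\psi_n$ at $\hat\theta_n$, with adjoint $\hat J^*$, and put
\[
\hat\zeta_t=(\hat J^*\hat J)^{-1}\hat J^*\psi_t(\hat\theta_n),\qquad
\hat\Sigma_n=\frac1N\sum_{t\in\T}\hat\zeta_t\hat\zeta_t' .
\]

\begin{proposition}\label{prop:clt}
Suppose that assumptions \ref{ass:main} hold, that $\gamma_0\ne0$ and that $\theta_0$ is an interior point of $\Theta$. Then, along every sequence of paths $w^{(n)}\in\W_n$, the matrices $\hat\Sigma_n$ and $\hat\Sigma_n^{-1}$ exist with probability tending to one and are bounded in probability, and
\[
\sqrt N\,\hat\Sigma_n^{-1/2}(\hat\theta_n-\theta_0)\ \longrightarrow\ \mathcal N(0,I_3)\quad\text{(in distribution)}.
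\]
\end{proposition}

The case $|\gamma_0|=\alpha_0$, in which returns of one sign have no effect, is allowed. Since $w$ need not be stationary,the ergodic theorem is not available. The next lemma replaces it.

\begin{lemma}\label{lem:lln}
For every continuous $f$ on $[0,\infty]^2$, the variance of $\int f\,dQ_n$ under $P_{\theta_0,w}$ tends to zero, uniformly over all positive $w$.
\end{lemma}

\section{The Role of Leverage}

The bound of proposition \ref{prop:rate} says nothing about $(\alpha_0,\beta_0)$ when $\gamma_0=0$. We first show that these coefficients can still be estimated, and then that the loss of speed cannot be avoided.

\subsection{Estimation without leverage}

The feedback imposes a floor on the variances of $U_t$ and $V_t$. This floor can be read off from the decay of a characteristic function, as \cite{Matias} does for an unknown noise variance. Let $k=(\log n/8)^{1/2}$ and
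\[
C_U^\pm=\frac1N\sum_{t\in\T}1_{\{s_t=\pm1\}}\cos(kU_t),\qquad
C_V^\pm=\frac1N\sum_{t\in\T}1_{\{s_t=\pm1\}}\cos(kV_t).
\]
We set $\tilde\alpha_n=-k^{-2}\log(C_U^+C_U^-)$ and $\tilde\beta_n=\log(C_V^+C_V^-)/\log(C_U^+C_U^-)$, and give them the value $0$ when these expressions are not defined.

\begin{proposition}\label{prop:log}
Under assumptions \ref{ass:main} there is a constant $C$ such that
\[
\sup_{\theta_0\in\Theta_0}\ \sup_{w\in\W_n}P_{\theta_0,w}\left(|\tilde\alpha_n-\alpha_0|+|\tilde\beta_n-\beta_0|\ge\frac{C}{\sqrt{\log n}}\right)\longrightarrow0 .
\]
\end{proposition}

\begin{remark}
Under assumptions \ref{ass:main} and \eqref{eq:tight}, the law of the returns thus determines $\theta_0$. It determines the law of $w$ as well. Put $v_t=\sum_{i\le t}\beta_0^{t-i}w_i$, so that $\sigma_t^2-v_t$ is a known function of $R_1,\dots,R_{t-1}$. For a bounded function $f$ of $(R_1,\dots,R_{t-1},v_{t+1},\dots,v_n)$ we have $E[f\cos(zR_t)]=E[fe^{-z^2\sigma_t^2/2}]$. Hence the law of $(R_1,\dots,R_t,v_{t+1},\dots,v_n)$ determines that of $(R_1,\dots,R_{t-1},v_t,\dots,v_n)$, and we conclude by backward induction.
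\end{remark}

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
Consider the model \eqref{eq:model} with Gaussian innovations. Fix $B>1$, $\pi\in(0,1/3)$, a point $(\alpha_*,\beta_*)\in(\underline\theta,1)^2$ and a unit vector $(e_1,e_2)$. There are constants $c_0,A>0$ such that the following holds for all large $n$ and all $|\gamma|\le\alpha_*$, with
\[
\eta_n=\min\left\{\frac{c_0}{|\gamma|\sqrt n},\ \frac1{(\log n)^A}\right\}.
\]
For every estimator $T_n$ based on $R_1,\dots,R_n$ there are a path $w\in\W_n$ and a parameter $\theta=(\alpha,\beta,\gamma)\in\Theta_0$, within distance $\eta_n$ of $(\alpha_*,\beta_*,\gamma)$, such that
\[
P_{\theta,w}\big(|T_n-(e_1\alpha+e_2\beta)|\ge\eta_n/2\big)\ge1/3 .
\]
\end{proposition}

\begin{remarks}\mbox{}
\begin{itemize}
\item By propositions \ref{prop:rate} and \ref{prop:lower}, the minimax rate over $\W_n$ is exactly $1/(|\gamma|\sqrt n)$ whenever $|\gamma|\sqrt n\ge(\log n)^A$. This holds for $\alpha$, for $\beta$ and for the persistence $\alpha+\beta$, even if $\gamma$ is known.
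\item For $\gamma=0$ the minimax rate lies between $(\log n)^{-A}$ and $(\log n)^{-1/2}$, however small $\pi$ and $B-1$ are.
\item The unfavourable paths in the proof are not stationary. They use the exceptional dates for very large upward jumps. The proposition makes no claim about one fixed stationary covariate.
\end{itemize}
\end{remarks}

The proof compares two mixtures over $w$, as in the moment-matching bounds of \cite{LNS}. The large jumps split the sample into almost independent blocks of length $L=\lceil1/\pi\rceil$. Let $(\alpha,\beta)=(\alpha_*,\beta_*)+\eta(e_1,e_2)$ and $v_t=\sum_{i\le t}\beta^{t-i}w_i$, and let $\varphi(\cdot\,;h)$ be the $\mathcal N(0,h)$ density. The density of one block at $r\in\R^L$ is
\begin{equation}
p(\eta,\gamma,v)=\prod_{t=1}^L\varphi(r_t;h_t),\qquad
h_t=v_t+\sum_{i<t}\beta^{t-1-i}(\alpha+\gamma\sgn r_i)r_i^2 .
\label{eq:block}
\end{equation}
The first lemma says that without leverage a change of the coefficients acts like a differential operator in the exogenous variables. The second constructs mixing densities which undo this action.

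\begin{lemma}\label{lem:operator}
There is a linear differential operator $\A$ in $v$, whose coefficients are polynomials in $(\eta,v)$ and do not depend on $r$, such that $\A1=0$ and $\partial_\eta p(\eta,0,v)=\A p(\eta,0,v)$.
\end{lemma}

\begin{lemma}\label{lem:prior}
Let $\mathcal C\subset\R^L$ be a closed cube and $\A^*$ the formal adjoint of $\A$. There is a constant $A$ with the following property. For all large $n$ there is a polynomial $\Gamma_\eta(v)$ in $(\eta,v)$ which vanishes on $\partial\mathcal C$ at least to the order of $\A$, and which satisfies $\Gamma_0\ge0$ on $\mathcal C$, $\int_{\mathcal C}\Gamma_\eta=1$ and, uniformly in $0\le\eta\le(\log n)^{-A}$,
\[
\int_{\mathcal C}\Gamma_\eta^-=o(1/n),\qquad \int_{\mathcal C}|\partial_\eta\Gamma_\eta+\A^*\Gamma_\eta|=o(1/n).
\]
\end{lemma}

\section{Unknown Innovation Law}

The bounded moment conditions use the Gaussian law. If the exogenous term has a few moments, polynomials can be used instead. We return to the family \eqref{eq:family} with a known $\delta$ and write $y_t=|R_t|^\delta$. The persistence is $\rho=Ec(\varepsilon_t)$.

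\begin{assumptions}\label{ass:poly}\mbox{}
\begin{enumerate}
\item The innovations are i.i.d., the process $\{x_t\}_t$ is stationary, ergodic and independent of them, and $E|\varepsilon_t|^{2\delta}+Eu(x_t)^2<\infty$.
\item We have $Ec(\varepsilon_t)^\iota<1$ for some $\iota\in(0,1]$, and $\{R_t\}_t$ is the stationary solution of \eqref{eq:family}.
\item There are $\bar\beta<1$ and $C<\infty$ with $c(z)\le\bar\beta+C|z|^\delta$.
\item $\operatorname{Cov}(\sgn\varepsilon_t,c(\varepsilon_t))\ne0$.
\end{enumerate}
\end{assumptions}

The last condition can come from leverage or from skewed innovations. To avoid moment conditions on the returns we use self-weighting \citep{Ling}, with $W_t=1+\sum_{j=0}^{t-1}e^{-\sqrt j}y_{t-j}$. With sums over $1\le t\le n-2$, and $\bar s$ the average of these $s_t$, we define
\begin{gather*}
\check\rho=\frac{\sum(s_t-\bar s)y_{t+2}/W_{t-1}}{\sum(s_t-\bar s)y_{t+1}/W_{t-1}},\qquad
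\check\gamma=\frac{\sum s_ty_{t+1}/W_t}{\sum y_t/W_t},\\
\check\alpha=\frac{\sum\big[s_ty_{t+1}y_{t+2}-\check\gamma y_t(y_{t+2}+\check\rho y_{t+1})\big]/W_t^2}{\sum\big[s_ty_{t+1}^2-2\check\gamma y_ty_{t+1}\big]/W_t^2},\qquad
\check\beta=\check\rho-\check\alpha .
\end{gather*}

\begin{proposition}\label{prop:poly}
Let assumptions \ref{ass:poly} hold.
\begin{enumerate}
\item The sequence $\sqrt n(\check\rho-\rho)$ converges to a centred normal law.
\item Suppose in addition that \eqref{eq:gjr} holds with parameter $\theta_0$, that $Eu(x_t)^4<\infty$, and that $\varepsilon_t$ is symmetric with $P(\varepsilon_t=0)=0$, $E\varepsilon_t^2=1<E\varepsilon_t^4$ and $E\varepsilon_t^8<\infty$. Then $\sqrt n\big((\check\alpha,\check\beta,\check\gamma)-\theta_0\big)$ converges to a centred normal law.
\end{enumerate}
\end{proposition}

In the first part the function $c$ need not be known. It therefore also applies to the shifted news impact curves of \cite{Hentschel} which meet assumptions \ref{ass:poly}.

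\section{Examples}

Under assumptions \ref{ass:main}, the following exogenous terms are covered by section 4.
\begin{itemize}
\item \textit{Stationary covariates.} Let $\{x_t\}_t$ be stationary, with values in any space, and let $u$ be any non-negative measurable function. The law of $w_t/w_{t-1}$ is the same for all $t\ge3$, so \eqref{eq:tight} holds. This includes the value at risk example of \cite{NKE}, where $\theta_0=(0.13,\,0.8,\,-0.03)$ and $\{x_t\}_t$ is an AR(1) process with Cauchy noise. There $w_t$ has no mean.
\item \textit{Integrated covariates.} Let $u(x)=\lambda|x|^q$ and let $\{x_t\}_t$ have stationary increments. Then $w_t/w_{t-1}\le C(1+|x_{t-1}-x_{t-2}|^q)$ for $t\geq3$, and \eqref{eq:tight} holds again. Non-stationary covariates are the extension which \cite{NKE} propose in their outlook.
\item \textit{Breaks and trends.} Let $w_t$ be a polynomial or exponential trend, multiplied by any sequence lying between two positive constants. Then $w\in\W_n$ for some $B$, even if there is a break at every date.
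\end{itemize}

\section{Application to Confidence Regions}

Proposition \ref{prop:clt} gives the usual asymptotic ellipsoids. Since $\psi_t$ is bounded, we also obtain a region which is valid in finite samples. For $p\in(0,1)$ let
\[
CR_n(1-p)=\left\{\theta\in\Theta:\ N\|\bar\psi_n(\theta)\|^2\le8\log(2/p)\right\}.
\]

\begin{proposition}\label{prop:cr}
Under assumptions \ref{ass:main}, for every $n\ge3$ and every positive sequence $w$,
\[
P_{\theta_0,w}\big(\theta_0\in CR_n(1-p)\big)\ge1-p .
\]
If $w\in\W_n$ and $n\ge n_0(\pi)$, then with probability at least $1-p$ every $\theta\in CR_n(1-p)$ satisfies $d(\theta,\theta_0)\le C\sqrt{\log(2/p)/n}$, where $C$ depends only on $(\underline\theta,B,\pi)$.
\end{proposition}

Projecting the region gives a confidence set for $\alpha_0+\beta_0$ whose level cannot be spoiled by any omitted exogenous term or any pattern of breaks in the intercept. The region is conservative.

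\section{Conclusion and Outlook}

In the Gaussian GJR-GARCHX(1,1) model with leverage, the feedback can be estimated at the parametric rate without observing or modelling the exogenous variable. Over the class $\W_n$ the attainable precision is, up to a logarithmic threshold, that of $\gamma^2n$ observations. For the small values of $\gamma$ met in practice this calls for long samples. We have not tried to optimize the moment functions, and the efficient asymptotic variance remains to be found. Two further questions are left open: the exact rate without leverage for a fixed stationary covariate, and whether proposition \ref{prop:rate} has a counterpart for Student innovations.

\section{Appendix}

The letter $C$ denotes finite positive constants which may change from line to line. They never depend on $n$ or on the path $w$.

\proofof{lemma \ref{lem:formula} and proposition \ref{prop:moment}}
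On $\Theta$ we have $1\le\tau-\gamma s_t\le4$ and $\alpha+\gamma s_{t+1}\le2$. Therefore $|\psi_t^0|\le e^{1/2}$ and $|\psi_t^\tau|\le e^{1/32-U_t^2/16}$, which gives $\|\psi_t\|^2\le e+e^{1/16}<4$. Differentiation in $\theta$ multiplies $\psi^0_t$ by a bounded factor and $\psi_t^\tau$ by a polynomial in $U_t^2$ with bounded coefficients. So all derivatives are bounded.

The sign $s_t$ is uniform on $\{-1,1\}$ and independent of $\G_t$, while $a$ and $b$ are $\G_t$-measurable. Dividing \eqref{eq:model} at the dates $t+1$ and $t+2$ by $R_t^2$ we get
\begin{equation}
U_t=\varepsilon_{t+1}\sqrt{a+\gamma_0s_t},\qquad
V_t=\varepsilon_{t+2}\sqrt{b+\beta_0\gamma_0s_t+(\alpha_0+\gamma_0s_{t+1})U_t^2}.
\label{eq:laws}
\end{equation}
For $Z\sim\mathcal N(0,h)$ we have $E\cos(zZ)=e^{-z^2h/2}$, and $Ee^{-qZ^2/2}=(1+qh)^{-1/2}$ for $q\ge0$. The first identity gives $E[\psi_t^0\mid\F_t]=s_te^{-a/2}e^{(\gamma-\gamma_0)s_t/2}$. Averaging over $s_t$ yields \eqref{eq:mean0}.

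Now let $\gamma=\gamma_0$ and $z=\gamma_0s_t$. Integrating first over $\varepsilon_{t+2}$ and then over $\varepsilon_{t+1}$, we find
\begin{eqnarray*}
E[\psi_t^\tau\mid\F_t]&=&\frac{s_te^{-b/32+\nu z}}{\sqrt{\tau-z}}\,E\left[\exp\left\{-\frac{U_t^2}{2}\Big(\frac1{\tau-z}-\kappa\Big)\right\}\,\Big|\,\F_t\right]\\
&=&s_te^{-b/32+\nu z}\big[(\tau-z)+(a+z)-\kappa(\tau-z)(a+z)\big]^{-1/2}=s_te^{-b/32}\Phi(z).
\end{eqnarray*}
This proves \eqref{eq:meantau}. At $\theta=\theta_0$ the function $\Phi\equiv(\tau+a)^{-1/2}$ is constant, so both conditional means vanish.\eop

\proofof{lemma \ref{lem:ident}}
Define $a$ and $b$ by \eqref{eq:ab}, with $X_t\sim Q$ independent of $\varepsilon_t$. Let $\mu$ be the measure on $[\alpha_0,\infty)$ given by $\int f\,d\mu=E[e^{-b/32}f(a)]$. Since $Q\in\mathcal Q$ and $\beta_0>0$, the measure $\mu$ is finite and non-zero, has no atoms and has unbounded support. For $|\kappa|,|\nu|\le1/16$ we define $F(\kappa,\nu)\in L^2[2,3]$ by
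\[
F(\kappa,\nu)(\tau)=\frac12\int_{-1}^1\int\Phi'(r\gamma_0)\,\mu(da)\,dr .
\]
By \eqref{eq:meantau}, the $L^2$-component of $M((\alpha,\beta,\gamma_0),Q)$ equals $\gamma_0F(\kappa,\nu)$. For $|z|\le|\gamma_0|$ we have
\[
D(z)=(\tau-z)+(a+z)\big(1-\kappa(\tau-z)\big)\ge(1+3a)/4 .
\]
Hence all derivatives of $\Phi$ in $(z,\kappa,\nu)$ are bounded. The factor $e^{-b/32}$ vanishes when a coordinate of $X_t$ is infinite. It follows that $F$ and its derivative in $(\kappa,\nu)$ are jointly continuous in $(\kappa,\nu,\theta_0,Q)$, and these variables range over a compact set. Clearly $F(0,0)=0$.

\textit{Step 1: if $\gamma_0\ne0$, then $F$ has no other zero.} Suppose that $F(\kappa,\nu)=0$. Then
\begin{equation}
e^{\nu\gamma_0}\int D(\gamma_0)^{-1/2}d\mu=e^{-\nu\gamma_0}\int D(-\gamma_0)^{-1/2}d\mu\qquad\text{for all }\tau\in[2,3].
\label{eq:twoarms}
\end{equation}
Let $D_2(z)$ be the value of $D(z)$ at $\tau=2$. Then $D(z)=D_2(z)\big(1+(\tau-2)\varrho_z(a)\big)$ with
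\[
\varrho_z(a)=\frac{1-\kappa(a+z)}{D_2(z)},\qquad
\frac{\partial\varrho_z}{\partial a}=-\frac1{D_2(z)^2},\qquad
\lim_{a\to\infty}\varrho_z(a)=\frac{-\kappa}{1-\kappa(2-z)} .
\]
For $z=\pm\gamma_0$ consider the image of the measure $e^{\nu z}D_2(z)^{-1/2}\mu$ under the bounded map $\varrho_z$. Expanding \eqref{eq:twoarms} in powers of $\tau-2$ shows that these two compactly supported measures have the same moments. So they are equal, and their supports have the same minimum. As $\varrho_z$ is decreasing and $\mu$ has unbounded support, this means
\[
\frac{\kappa}{1-\kappa(2-\gamma_0)}=\frac{\kappa}{1-\kappa(2+\gamma_0)} .
\]
Thus $\kappa=0$, and then \eqref{eq:twoarms} gives $\nu=0$.

\textit{Step 2: the same holds if $\gamma_0=0$.} In this case, with $D=\tau+a-\kappa\tau a$,
\[
F(\kappa,\nu)(\tau)=\int\Big[\nu D^{-1/2}+\frac\kappa2(\tau-a)D^{-3/2}\Big]d\mu .
\]
Since $a\ge\alpha_0>0$, this is real analytic in $\tau$ near $[0,3]$. Suppose that it vanishes. The value at $\tau=0$ gives $\nu=\kappa/2$, and then
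\[
0=F(\kappa,\nu)(\tau)=\frac{\kappa\tau}{2}\int(2-\kappa a)D^{-3/2}d\mu .
\]
If $\kappa\ne0$, the value and the derivative of the last integral at $\tau=0$ give $\int(2-\kappa a)a^{-3/2}d\mu=0$ and $\int(2-\kappa a)a^{-5/2}d\mu=0$. Combining them we get $\int(2-\kappa a)^2a^{-5/2}d\mu=0$, which is impossible because $\mu$ has no atoms. Hence $\kappa=\nu=0$.

\textit{Step 3: the derivative of $F$ at the origin is injective.} For every $\gamma_0$ it maps $(\kappa,\nu)$ to
\[
\int\Big[\nu(\tau+a)^{-1/2}+\frac\kappa2(\tau-a)(\tau+a)^{-3/2}\Big]d\mu .
\]
If this vanishes on $[2,3]$, continuation to $\tau=0$ gives $\nu=\kappa/2$. The expression then equals $\kappa\tau\int(\tau+a)^{-3/2}d\mu$, so $\kappa=\nu=0$.

\textit{Step 4: conclusion.} We claim that $|\kappa|+|\nu|\le C\|F(\kappa,\nu)\|$ uniformly in $(\theta_0,Q)$. Otherwise $\|F\|/(|\kappa|+|\nu|)\to0$ along a sequence on which $(\kappa,\nu,\theta_0,Q)$ and $(\kappa,\nu)/(|\kappa|+|\nu|)$ converge. A non-zero limit of $(\kappa,\nu)$ contradicts step 1 or step 2, and a zero limit contradicts step 3. Since $M$ is Lipschitz in $\gamma$, we obtain
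\[
|\gamma_0|\big(|\alpha-\alpha_0|+|\beta-\beta_0|\big)\le C\|M(\theta,Q)\|+C|\gamma-\gamma_0| .
\]
Finally $Ee^{-a/2}$ is bounded away from zero on $\Theta_0\times\mathcal Q$, so \eqref{eq:mean0} gives $|\gamma-\gamma_0|\le C\|M(\theta,Q)\|$.\eop

\proofof{lemma \ref{lem:dev}}
We use Theorem 3.5 of \cite{Pinelis}: if $Z_1,\dots,Z_N$ are martingale differences in a separable Hilbert space and $\|Z_i\|\le C_0$, then
\begin{equation}
P\Big(\Big\|\sum_{i=1}^NZ_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2NC_0^2}\Big).
\label{eq:pinelis}
\end{equation}
The function $\psi_t$ is $\F_{t+2}$-measurable. Hence $\psi_t(\cdot)-m(\cdot,X_t)$, $t\in\T$, are martingale differences. By proposition \ref{prop:moment} they are bounded in the Sobolev space $W^{3,2}(\Theta;\HH)$, which is a Hilbert space. As $\Theta$ is a three-dimensional box, this space embeds continuously into $C^1(\Theta;\HH)$. Now \eqref{eq:pinelis} gives the claim.\eop

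\proofof{proposition \ref{prop:rate}}
We have $M(\theta_0,Q_n)=0$. The definition of $\hat\theta_n$ therefore gives
\[
\|M(\hat\theta_n,Q_n)\|\le\|\bar\psi_n(\hat\theta_n)\|+Y_n\le\|\bar\psi_n(\theta_0)\|+Y_n\le2Y_n .
\]
Since $Q_n\in\mathcal Q$, lemmas \ref{lem:ident} and \ref{lem:dev} finish the proof.\eop

\proofof{lemma \ref{lem:lln}}
By uniform approximation we may assume that, for some $\epsilon>0$, $f$ is a Lipschitz function of the two coordinates clipped to $[\epsilon,1/\epsilon]$. Write $c_t=c(\varepsilon_t)\ge\beta_0$ and
\[
S_i(h)=E\Big[\sum_{t\in\T,\,t>i}f(X_t)\ \Big|\ \sigma_{i+1}^2=h\Big].
\]
Start two solutions $h_t\le h_t'$ of $h_{t+1}=w_{t+1}+c_th_t$ from $h\le h'$ at the date $i+1$, with the same innovations. Put $\Delta_t=h_t'/h_t-1$. Then $\Delta_{t+1}=\Delta_tc_th_t/h_{t+1}\le\Delta_t$ and $X_t'=X_t/(1+\Delta_t)$. Let $I_t$ be the indicator of $\{\max(X_{t,1},X_{t,2})>\epsilon\}$. Then $|f(X_t)-f(X_t')|\le C\Delta_tI_t$, and on $\{I_t=1\}$
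\[
\Delta_{t+2}=\Delta_t\,\frac{c_tc_{t+1}}{c_tc_{t+1}+c_{t+1}X_{t,1}+X_{t,2}}\le\Delta_t\,\frac{c_tc_{t+1}}{c_tc_{t+1}+\beta_0\epsilon}.
\]
The pair $(c_t,c_{t+1})$ is independent of $(\Delta_t,I_t)$, so $E[\Delta_tI_t]\le CE[\Delta_t-\Delta_{t+2}]$. Summing over $t\in\T$ and using that $\Delta_t$ decreases, we get
\[
|S_i(h')-S_i(h)|\le C(h'/h-1).
\]
Given $\F_{i-1}$, the variable $\sigma_{i+1}^2$ lies between $h=w_{i+1}+\beta_0\sigma_i^2$ and $hc_i/\beta_0$. The terms $f(X_t)$ with $t\le i$ are $\F_{i-1}$-measurable. Hence each increment of the martingale $E[\sum_{t\in\T}f(X_t)\mid\F_i]$ has variance at most $CEc_i^2$. The variance of $\int f\,dQ_n$ is thus at most $Cn/N^2$.\eop

\proofof{proposition \ref{prop:clt}}
Since $\mathcal Q$ is convex and compact, it is enough to argue along a subsequence on which $EQ_n$ converges to some $Q\in\mathcal Q$. By lemma \ref{lem:lln}, $Q_n\to Q$ weakly in probability. Let $J$ be the derivative of $M(\cdot,Q)$ at $\theta_0$. It is injective by lemma \ref{lem:ident}.

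Proposition \ref{prop:rate} gives $\hat\theta_n-\theta_0=O_P(N^{-1/2})$. By lemma \ref{lem:dev} and the boundedness of the second derivatives of $\psi_t$, we have $\hat J\to J$ in probability and
\[
\bar\psi_n(\hat\theta_n)=\bar\psi_n(\theta_0)+J(\hat\theta_n-\theta_0)+o_P(N^{-1/2}),\qquad\bar\psi_n(\theta_0)=O_P(N^{-1/2}).
\]
With probability tending to one $\hat\theta_n$ is an interior point, and then $\hat J^*\bar\psi_n(\hat\theta_n)=0$. Therefore
\[
\sqrt N(\hat\theta_n-\theta_0)=-\frac1{\sqrt N}\sum_{t\in\T}\zeta_t+o_P(1),\qquad\zeta_t=(J^*J)^{-1}J^*\psi_t(\theta_0).
\]
The $\zeta_t$ are bounded martingale differences, and $E[\zeta_t\zeta_t'\mid\F_{t-1}]=\Sigma(X_t)$. By \eqref{eq:laws} and $2\cos^2z=1+\cos2z$, the function $\Sigma(\cdot)$ extends continuously to $[0,\infty]^2$. So the average of the conditional covariances converges in probability to $\Sigma_Q=\int\Sigma\,dQ$. The martingale central limit theorem \citep[Corollary 3.1]{HH} gives the limit $\mathcal N(0,\Sigma_Q)$. Moreover $\max_t|\hat\zeta_t-\zeta_t|\to0$ in probability, and $\zeta_t\zeta_t'-\Sigma(X_t)$ are bounded martingale differences. Hence $\hat\Sigma_n\to\Sigma_Q$ in probability.

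It remains to show that $\Sigma_Q$ is invertible. The measure $Q$ charges finite points, and at such a point $(U_t,V_t)$ has a positive density on $\R^2$ given $s_t=1$. If $\Sigma_Q$ were singular, there would thus be a non-zero $(f^0,f)\in\HH$ such that
\[
f^0\psi_t^0(\theta_0)+\int_2^3f(\tau)\psi_t^\tau(\theta_0)\,d\tau=0
\]
for $s_t=1$ and all values $(U,V)$ of $(U_t,V_t)$. Taking $\cos(V/4)=0$ gives $f^0=0$. Taking $V=0$ then gives $\int_2^3f(\tau)\varphi(U;\tau-\gamma_0)\,d\tau=0$ for all $U$. By uniqueness of the Laplace transform $f=0$, a contradiction.\eop

\proofof{proposition \ref{prop:log}}
By \eqref{eq:laws}, on $\{s_t=\pm1\}$ the conditional variance of $U_t$ is at least $\alpha_0\pm\gamma_0$, and that of $V_t$ is at least $\beta_0(\alpha_0\pm\gamma_0)$. Consider one of the four averages and call its floor $\ell\in[0,2]$.

Let $k\ge1$ and $X_t\in[0,B]\times[0,B^2]$. On the event that $s_t$ has the required sign, $\varepsilon_t^2\ge k$ and $|\varepsilon_{t+1}|\le1/k$, the variance exceeds $\ell$ by at most $C/k$. This event has probability at least $e^{-Ck}$. Since $Q_n\in\mathcal Q$, the average of the conditional means of the summands given $\F_{t-1}$ lies between $e^{-k^2\ell/2-Ck}$ and $e^{-k^2\ell/2}$. For large $n$ it is at least $n^{-1/4}$.

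The remaining martingale part has variance at most $1/N$. So it is smaller than $n^{-1/4}/2$ in absolute value, except on an event of probability $O(n^{-1/2})$. Outside of this event, $-2k^{-2}$ times the logarithm of the average equals $\ell+O(1/k)$. As $\alpha_0\ge\underline\theta$, the claim follows.\eop

\proofof{lemma \ref{lem:operator}}
Let $\gamma=0$. Let $\mathcal S$ be the set of all functions $\mathcal Dp$, where $\mathcal D$ is a linear differential operator in $v$ whose coefficients are polynomials in $(\eta,v)$. We show by induction on $t$ that $\mathcal S$ is stable under multiplication by $r_t^2$.

If this holds for all $i<t$, then by \eqref{eq:block} the set $\mathcal S$ is stable under multiplication by $h_t$. Here we use $\gamma=0$. Differentiating $p$ in $v_t$ gives
\[
r_t^2p=h_tp+2h_t^2\,\partial_{v_t}p\in\mathcal S ,
\]
say $r_t^2p=\mathcal Y_tp$. Multiplication by $r_t^2$ commutes with every $\mathcal D$, so $r_t^2\mathcal Dp=\mathcal D\mathcal Y_tp\in\mathcal S$. This completes the induction.

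Now $\partial_\eta h_t$ is linear in the $r_i^2$, with coefficients which are polynomials in $\eta$. Hence $\partial_\eta p=\sum_t(\partial_\eta h_t)\partial_{v_t}p$ lies in $\mathcal S$, that is, $\partial_\eta p=\A p$. Integrating over $r$ gives $\A1=0$.\eop

\proofof{lemma \ref{lem:prior}}
After an affine change of variables we may take $\mathcal C=[-1,1]^L$. Write $\A^*=\sum_{j=0}^\ell\eta^j\mathcal B_j$, where $\ell\ge1$ also bounds the orders of the $\mathcal B_j$ and the degrees of their coefficients. Let
\[
K=\lceil\log n\rceil,\qquad q=\ell(K+2),\qquad\chi(v)=\prod_{t=1}^L(1-v_t^2),\qquad G_0=c_q\chi^q,
\]
where $c_q\le Cq^L$ makes $G_0$ a probability density. For $k<K$ we define
\[
(k+1)G_{k+1}=-\sum_{j\le\min(k,\ell)}\mathcal B_jG_{k-j},\qquad\text{and we set}\qquad\Gamma_\eta=\sum_{k=0}^K\eta^kG_k .
\]

Let $\|\cdot\|_\infty$ be the supremum over $\mathcal C$. The Markov inequality for polynomials states that $\|\partial_{v_t}P\|_\infty\le(\deg P)^2\|P\|_\infty$. We also have $\partial(\chi^iP)=\chi^{i-1}(iP\,\partial\chi+\chi\,\partial P)$. Put $C_0=\ell(2L+1)$. If $\ell\le i\le q$ and $\deg P\le C_0K$, it follows that
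\[
\mathcal B_j(\chi^iP)=\chi^{i-\ell}\tilde P,\qquad\deg\tilde P\le\deg P+C_0,\qquad\|\tilde P\|_\infty\le(Cq^2)^\ell\|P\|_\infty .
\]
Take $\Lambda=C_1q^2$ with a large constant $C_1$. Induction on $k\le K$ gives
\[
G_k=c_q\chi^{q-\ell k}P_k,\qquad\deg P_k\le C_0k,\qquad\|P_k\|_\infty\le\Lambda^{\ell k},\qquad\|\mathcal B_jG_k\|_\infty\le c_q\Lambda^{\ell(k+1)} .
\]
Each $G_k$ contains the factor $\chi^{2\ell}$, so integration by parts produces no boundary terms. Since $\A1=0$, we get $\int G_k=0$ for $k\ge1$, and thus $\int\Gamma_\eta=1$.

Let $A=2\ell+1$. For large $n$ and $\eta\le(\log n)^{-A}$ we have $\eta\le(8\Lambda)^{-\ell}$, and so $\eta^k|G_k|\le c_q\chi^{q-\ell k}8^{-\ell k}$. Where $\chi\ge1/4$ this is at most $2^{-k}G_0$, and therefore $\Gamma_\eta\ge0$. Where $\chi<1/4$ it is at most $c_q4^{-q}$. Hence $\int\Gamma_\eta^-\le Cq^{L+1}4^{-q}=o(1/n)$.

By construction, $\partial_\eta\Gamma_\eta+\A^*\Gamma_\eta$ is the sum of the terms $\eta^{k+j}\mathcal B_jG_k$ with $k\le K\le k+j$. There are at most $(\ell+1)^2$ of them, and each is bounded by $c_q\Lambda^\ell8^{-\ell K}=o(1/n)$.\eop

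\proofof{proposition \ref{prop:lower}}
Changing the sign of $(e_1,e_2)$ if necessary, we assume $e_1\ge0$. Then $\theta^0=(\alpha_*,\beta_*,\gamma)$ and $\theta^1=\theta^0+\eta_n(e_1,e_2,0)$ lie in $\Theta_0$ for large $n$. We write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

\textit{Step 1: reduction to one block.} Suppose that for $i=0,1$ we have a law $\Pi^i$ for $(w_1,\dots,w_L)$ on $(1,B)^L$, and that the resulting densities $f^i$ of $(R_1,\dots,R_L)$ under $\theta^i$ satisfy
\begin{equation}
H^2(f^0,f^1)\le\frac1{16n}.
\label{eq:goal}
\end{equation}
Draw vectors $w^{(0)},w^{(1)},\dots$ independently from $\Pi^i$ and put $w_{jL+t}=S^jw_t^{(j)}$ for $1\le t\le L$. The exceptional dates can only be starts of new blocks, and there are fewer than $n/L\le\pi n$ of these. So $w\in\W_n$ for every $S>0$.

Divide the returns of block $j$ by $S^{j/2}$. In these coordinates, the contribution of the earlier blocks to the volatility is $O(1/S)$ at each point. As $S\to\infty$ with $n$ fixed, the joint density given the $w^{(j)}$ therefore converges pointwise to that of independent blocks. By Scheff\'e's lemma and dominated convergence, the law of the rescaled returns converges in total variation to that of independent blocks with density $f^i$, the last one possibly cut short. By \eqref{eq:goal} these two limits are at total variation distance at most $1/4$. For large $S$ the two error probabilities of any test between the two mixtures thus add up to more than $2/3$. This implies the proposition.

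\textit{Step 2: choice of the cube.} Let $v^*$ correspond to $w_t\equiv(1+B)/2$ and $\beta=\beta_*$. We take a small cube $\mathcal C$ around $v^*$. Then, for all small $\eta$, every $v\in\mathcal C$ corresponds to a point of $(1,B)^L$. So it is enough to give mixing laws for $v$ on $\mathcal C$. As $h_t\ge1$, every fixed derivative of $p$ in $(\eta,\gamma,v)$ is bounded by $p$ times a polynomial in $r$. All moments of $p$ are bounded uniformly.

If $|\gamma|>\alpha_*/10$, we use the point mass at $v^*$ under both hypotheses. The $L^2$-norm of $\partial_\eta\sqrt p$ is bounded, so $H(f^0,f^1)\le C\eta_n\le C\eta_n|\gamma|$. This gives \eqref{eq:goal} for small $c_0$.

From now on let $|\gamma|\le\alpha_*/10$. Let $0\le\eta\le\eta_n$, let $\gamma'$ lie between $0$ and $\gamma$, and let $v,v'\in\mathcal C$. If $\mathcal C$ is small and $n$ is large, a termwise comparison in \eqref{eq:block} shows that the variances $h_t'$ at $(\eta,\gamma',v')$ and $h_t$ at $(0,\gamma,v)$ have a ratio in $[3/4,4/3]$. Therefore
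\begin{equation}
\frac{p(\eta,\gamma',v')^2}{p(0,\gamma,v)}\le2^L\prod_{t=1}^L\varphi(r_t;2h_t).
\label{eq:chi}
\end{equation}
The product on the right is a probability density, and its moments are bounded uniformly.

\textit{Step 3: the two mixtures.} With $\Gamma_\eta$ from lemma \ref{lem:prior}, we use the mixing density $\Gamma_0$ under $\theta^0$, and the normalized positive part of $\Gamma_{\eta_n}$ under $\theta^1$. Integration by parts gives
\[
\frac{d}{d\eta}\int_{\mathcal C}\Gamma_\eta\,p\,dv=\int_{\mathcal C}(\partial_\eta\Gamma_\eta+\A^*\Gamma_\eta)\,p\,dv+\int_{\mathcal C}\Gamma_\eta\,(\partial_\eta-\A)p\,dv .
\]
By lemma \ref{lem:operator}, $(\partial_\eta-\A)p$ vanishes at $\gamma=0$. Using lemma \ref{lem:prior} we can thus write $f^1-f^0=g_1+g_2$, where $\int|g_2|=o(1/n)$ uniformly in $\gamma$, and
\[
g_1=\int_0^{\eta_n}\int_0^\gamma\int_{\mathcal C}\Gamma_\eta(v')\,\partial_\gamma(\partial_\eta-\A)p(\eta,\gamma',v')\,dv'\,d\gamma'\,d\eta .
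\]
The Jensen inequality gives $1/f^0\le\int\Gamma_0(v)/p(0,\gamma,v)\,dv$. By \eqref{eq:chi}, the function $\partial_\gamma(\partial_\eta-\A)p(\eta,\gamma',v')$ is therefore bounded in $L^2(dr/f^0)$. Since $\int|\Gamma_\eta|\le2$, the Minkowski inequality yields $\int g_1^2/f^0\le C\eta_n^2\gamma^2$. Finally
\[
\big(\sqrt{f^1}-\sqrt{f^0}\big)^2\le\min\Big\{|g_1+g_2|,\ \frac{(g_1+g_2)^2}{f^0}\Big\}\le\frac{4g_1^2}{f^0}+2|g_2| .
\]
Hence $H^2(f^0,f^1)\le Cc_0^2/n+o(1/n)$, and \eqref{eq:goal} holds for small $c_0$.\eop

\proofof{proposition \ref{prop:poly}}
Here $w_t=\omega+u(x_{t-1})$ for all integers $t$, and $\F_t$ is generated by the whole exogenous process and the innovations up to time $t$. We write $h_t=\sigma_t^\delta$, $\xi_t=|\varepsilon_t|^\delta$ and $c_t=c(\varepsilon_t)$. The joint process $\{(x_t,\varepsilon_t)\}_t$ is ergodic. The stationary solution is $h_t=\sum_{j\ge0}c_{t-1}\cdots c_{t-j}w_{t-j}$, so $Ey_t^\iota<\infty$.

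If the sum in $W_t$ is extended to all $j\ge0$, the added part has an $\iota$-th moment of at most $C\sum_{j\ge t}e^{-\iota\sqrt j}$. As $W_t\ge1$, this changes each sum in the estimators by $O_P(1)$. We may thus use the stationary weights. They satisfy $W_t\ge W_{t-1}/e$. Iterating $h_t\le w_t+\bar\beta h_{t-1}+Cy_{t-1}$ gives $h_t\le\bar w_t+CW_{t-1}$, where $\bar w_t=\sum_{j\geq0}\bar\beta^jw_{t-j}$. Hence, for $i=0,1,2$,
\[
\frac{y_{t+i}}{W_{t-1}}\le C(1+\bar w_t+w_{t+1}+w_{t+2})\prod_{j=0}^2(1+\xi_{t+j}).
\]
The right side has a finite second moment, and a finite fourth moment in the second part.

For the first part put
\[
Z_t^{(1)}=s_t-Es_t,\qquad Z_t^{(2)}=(s_t-Es_t)(y_{t+2}-\rho y_{t+1})/W_{t-1}.
\]
We have $E[y_{t+2}-\rho y_{t+1}\mid\F_t]=w_{t+2}E\xi_t$, so both have conditional mean zero given $\F_{t-1}$. By the ergodic theorem, the denominator of $\check\rho$ divided by $n$ converges to
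\[
E\xi_t\cdot\operatorname{Cov}(s_t,c_t)\cdot E[h_t/W_{t-1}]\ne0 .
\]

For the second part we omit the index $0$. Now $\rho=\alpha+\beta$ and $\gamma=\operatorname{Cov}(s_t,c_t)\ne0$, and $s_t$ is independent of $\G_t=\F_{t-1}\vee\sigma(\xi_t)$. We have $h_{t+1}=\bar h+\gamma s_ty_t$, where $\bar h=w_{t+1}+\beta h_t+\alpha y_t$ is $\G_t$-measurable. Also $E[y_{t+2}\mid\G_{t+1}]=w_{t+2}+\beta h_{t+1}+\alpha y_{t+1}$. This gives
\begin{gather*}
E[y_{t+1}\mid\G_t]=\bar h,\qquad E[y_{t+2}\mid\G_t]=w_{t+2}+\rho\bar h,\qquad E[s_ty_{t+1}\mid\G_t]=\gamma y_t,\\
E[s_ty_{t+1}^2\mid\G_t]=2\gamma y_t\bar h\,E\xi_t^2,\qquad
E[s_ty_{t+1}(y_{t+2}-\alpha y_{t+1})\mid\G_t]=\gamma y_t(w_{t+2}+2\beta\bar h).
\end{gather*}
Therefore the variables
\begin{eqnarray*}
Z_t^{(3)}&=&(s_ty_{t+1}-\gamma y_t)/W_t,\\
Z_t^{(4)}&=&\big[s_ty_{t+1}y_{t+2}-\gamma y_t(y_{t+2}+\rho y_{t+1})-\alpha(s_ty_{t+1}^2-2\gamma y_ty_{t+1})\big]/W_t^2
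\end{eqnarray*}
have conditional mean zero given $\G_t$. Divided by $n$, the denominators of $\check\gamma$ and $\check\alpha$ converge to $E[y_t/W_t]$ and $2\gamma(E\xi_t^2-1)E[y_t\bar h/W_t^2]$. Neither limit is zero.

Let $Z_t$ be the vector of the $Z_t^{(i)}$ which belong to the part under consideration. It is stationary, square integrable and $\F_{t+2}$-measurable, with $E[Z_t\mid\F_{t-1}]=0$. Up to $O_P(1)$, the sum $\sum_tZ_t$ equals the sum over $t$ of the stationary ergodic martingale differences
\[
\sum_{j=0}^2\big(E[Z_{t-j}\mid\F_t]-E[Z_{t-j}\mid\F_{t-1}]\big).
\]
So $n^{-1/2}\sum_tZ_t$ has a centred normal limit. The estimators $\bar s$, $\check\rho$, $\check\gamma$, $\check\alpha$ are obtained by setting the sample means of the $Z_t^{(i)}$ to zero, one after the other. These equations are polynomial in the unknowns, and their coefficients are convergent sample means. Their limiting Jacobian is triangular, and we have seen that its diagonal entries are not zero. The estimation errors are thus a fixed linear function of $n^{-1}\sum_tZ_t$, up to $o_P(n^{-1/2})$.\eop

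\proofof{proposition \ref{prop:cr}}
By proposition \ref{prop:moment}, the variables $\psi_t(\theta_0)$, $t\in\T$, are martingale differences of norm at most $2$. Then \eqref{eq:pinelis} gives the coverage. For $\theta\in CR_n(1-p)$ we have $\|M(\theta,Q_n)\|\le\sqrt{8\log(2/p)/N}+Y_n$. Lemma \ref{lem:ident} and lemma \ref{lem:dev} with $z^2=\log(2/p)$ give the second claim.\eop

\end{document}
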